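# Feature Selection and Decision Tree Learning in Polynomial Time for Noisy Features with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification when the features are an arbitrary random signal corrupted by Gaussian noise and by Bernoulli noise with generic parameters, and the label is drawn from the corrupted features. We prove that for every posterior, the strong relevance of a feature can be read from its joint distribution with the label alone. This gives a univariate filter that is consistent for the Markov boundary and controls false discoveries at every sample size. For bounded signals, we further prove that decision trees with $s$ leaves on $n$ thresholded features can be learned from $\mathrm{poly}(s)\log n$ samples in $\mathrm{poly}(s)\,n\log n$ time. Neither result assumes anything about the dependence between features.

**Keywords:** learning theory, Markov boundary, smoothed analysis, decision trees, uncertainty principle

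## 1. Introduction

Nilsson et al. (2007) proposed that feature selection is tractable because real data are noisy. Gaussian or Bernoulli noise makes a distribution strictly positive, and they showed that the minimal feature set for optimal classification is then determined by about $n$ comparisons of Bayes risks. However, these are risks in $n-1$ and $n$ dimensions, and the result gives no bound on the sample size needed to estimate them. It also leaves open how to control the precision of the selected set.

Positivity alone is unlikely to give more. The noisy XOR of $k$ among $n$ features is strictly positive, and the best known algorithms for it take time $n^{\Omega(k)}$ (Valiant, 2015). Smoothed analysis (Spielman and Teng, 2004) removes such cases by perturbing the distribution slightly. The known polynomial-time results of this kind assume that the features are independent (Kalai et al., 2009) or form a sparse graphical model (Chandrasekaran and Klivans, 2025).

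In this paper, we show that the noise can replace all such assumptions. Our starting point is that Gaussian noise smooths any dependence between a feature and the label that passes through other features. It does not smooth the direct effect of that feature. The two can therefore be separated by frequency, without conditioning on anything.

In Section 3, we use this to find the Markov boundary with a univariate filter, for any signal distribution and any posterior. In Section 4, we extend the method to sets of features and learn polynomial-size decision trees and forests in polynomial time. The main tool there is a Bessel inequality for dependent features whose constant does not involve $n$.

## 2. Preliminaries

We observe $l$ independent samples of $(X,Y)$, with $X\in\mathbb R^n$ and $Y\in\{-1,+1\}$. Features are indexed by $j\in[n]$, and $i$ is the imaginary unit. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\Phi$ for the standard normal distribution function. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on the parameters $\sigma$ and $\rho$ below. Running time counts arithmetic operations and evaluations of elementary functions.

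### 2.1 Distribution Classes

Let $\Delta=\{(p_0,p_1):p_0,p_1\ge0,\ p_0+p_1\le1\}$.

**Definition 1 (noisy distribution)** *Take any random signal $Z\in\mathbb R^n$, any measurable $\eta:\mathbb R^n\to[-1,1]$, a noise level $\sigma>0$, offsets $b\in\mathbb R^n$ and rates $\theta\in\Delta^n$. Independently for each $j$, and independently of $Z$, let $W_j$ be $0$ with probability $\theta_{j0}$, $1$ with probability $\theta_{j1}$, and $Z_j$ otherwise. Put*

$$X=W+b+\sigma G,$$

*where $G$ is an independent standard Gaussian vector. The label is drawn so that $E[Y\mid Z,W,G]=\eta(X)$. We call $\eta$ the posterior.*

The two replacements model dropout and saturation. For a binary signal they are ordinary bit flips. The learner knows $\sigma$, but not $b$, $\theta$ or the distribution of $Z$.

**Definition 2 (generic rates)** *The rates are $\rho$-generic if the $\theta_j$ are independent and each is uniform on some axis-parallel square of side $\rho$ contained in $\Delta$.*

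The rates are drawn once, after $\eta$ and the signal distribution have been fixed. This order matters: as usual in smoothed analysis, the label responds to the perturbed features. If it were drawn from $Z$, noise could not help, since the learner could have added the noise itself.

### 2.2 Feature Relevance

A feature is *strongly relevant* if it depends on $Y$ given all other features (John et al., 1994). Since $X$ has a positive density, this holds iff $\eta$ is not almost everywhere a function of the other features. The strongly relevant features form the *Markov boundary* $M$, and $\eta$ is almost everywhere a function of $x_M$. When $\eta\ne0$ almost everywhere, the *minimal-optimal* set $S^*\subseteq M$ consists of the features on which the Bayes classifier $\operatorname{sgn}\eta$ depends (Nilsson et al., 2007).

### 2.3 Threshold Posteriors

Our explicit polynomial bounds concern the following class.

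**Definition 3 (threshold posterior, rule sum)** *Suppose $b=0$ and $Z\in[0,1]^n$. For unknown cut points $t\in[0,1]^n$, let $B_j=\operatorname{sgn}(X_j-t_j)$. A threshold posterior has the form $\eta(X)=F(B)$. It is a sum of $s$ rules if*

$$F(B)=\sum_{q=1}^s w_q\prod_{j\in L_q}1_{\{B_j=\xi_{qj}\}},\qquad |w_q|\le1,$$

*for some sets $L_q\subseteq[n]$ and signs $\xi_{qj}$.*

A decision tree on $B$ with $s$ leaves is a sum of $s$ rules, whatever its depth and its leaf probabilities. So is an average of trees with $s$ leaves in total. We write $F=\sum_V\hat F(V)B^V$, where $B^V=\prod_{j\in V}B_j$. Given $Z$, the $B_j$ are independent. Given $W_j$, the variable $B_j$ takes each sign with probability at least $\delta=\Phi(-1/\sigma)$.

### 2.4 The Spectrum

**Definition 4** *The spectrum of $(X,Y)$ is $c(\omega)=E[Ye^{i\langle\omega,X\rangle}]$ for $\omega\in\mathbb R^n$. For scalar $\omega$, we put $c_j(\omega)=E[Ye^{i\omega X_j}]$.*

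We write $c(\omega;\theta)$ to show the dependence on the rates. This function is *multi-affine*, that is, affine in each $\theta_j$ separately. By Hoeffding's inequality for the real and imaginary parts, the sample mean $\hat c(\omega)$ satisfies

$$P(|\hat c(\omega)-c(\omega)|>x)\le4e^{-lx^2/4}.\tag{1}$$

## 3. The Feature Selection Problem

Strong relevance is defined by conditioning on $n-1$ variables. Our first theorem shows that it is generically determined by the distribution of the pair $(X_j,Y)$.

**Theorem 5** *Fix $\sigma$, any signal distribution and any posterior.*

*(i) For all $(b,\theta)$, every $j\notin M$ satisfies $\sup_\omega e^{\sigma^2\omega^2/2}|c_j(\omega)|\le1$.*

*(ii) For almost all $(b,\theta)$, every $j\in M$ satisfies $\sup_\omega e^{\sigma^2\omega^2/2}|c_j(\omega)|=\infty$.*

**Proof** If $j\notin M$, then $G_j$ is independent of $(\eta(X),W_j)$. Hence

$$c_j(\omega)=E[\eta(X)e^{i\omega(W_j+b_j)}]\,e^{-\sigma^2\omega^2/2},$$

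which proves (i).

Now fix $j\in M$, and write $x_j$ as the first argument of $\eta$. For $u\in\mathbb R^{n-1}$, let $\eta_u(x)=E\,\eta(x,u+\sigma G_{-j})$. There is a $\psi\in L^1(\mathbb R)$ with $\int\psi=0$ such that $v(r)=\int\psi(x)\eta(x,r)\,dx$ is not almost everywhere zero. Otherwise, testing against a countable dense set of such $\psi$ would show that $\eta$ does not depend on $x_j$.

The function $u\mapsto\int\psi\eta_u$ is the convolution of the bounded function $v$ with a Gaussian. It is therefore real-analytic and not identically zero. Thus, for almost every $b$, the function $\eta_u$ with $u=b_{-j}$ is not almost everywhere constant. Fix such a $b$.

Let $\theta^\circ$ be the rates for which $W=0$. Up to a factor of modulus one, $c_j(\omega;\theta^\circ)$ is the Fourier transform of $g(x)=\eta_u(x+b_j)\phi_\sigma(x)$. The uncertainty principle of Hardy (1933) states that if $|g(x)|$ and $|\int g(x)e^{i\omega x}dx|$ are bounded by constant multiples of $e^{-x^2/2\sigma^2}$ and $e^{-\sigma^2\omega^2/2}$, respectively, then $g$ is a multiple of $\phi_\sigma$. Our $g$ satisfies the first bound and is not such a multiple. So there are frequencies $\omega_1,\omega_2,\dots$ with

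$$e^{\sigma^2\omega_m^2/2}|c_j(\omega_m;\theta^\circ)|\ge m^5.$$

For $\rho$-generic rates, Lemma 10 (Appendix A) gives $|c_j(\omega_m;\theta)|\ge m^{-4}|c_j(\omega_m;\theta^\circ)|$, except with probability $(6/\sqrt\rho)^nm^{-2}$. By the Borel–Cantelli lemma, the supremum in (ii) is almost surely infinite. Countably many products of squares cover $\Delta^n$ up to a null set, and (ii) follows. ■

Part (i) applies to weakly relevant features as well as irrelevant ones, however strongly they are correlated with $Y$.

### 3.1 A Consistent Univariate Filter

Theorem 5 suggests the following algorithm, which takes time $O(nl|\Omega|)$.

> **Algorithm 1: Frequency filter**
>
> **Input:** a sample, a finite set $\Omega\subset\mathbb R$, a level $\alpha$
>
> Let $\varepsilon_l=2\sqrt{\log(4n|\Omega|/\alpha)/l}$
>
> **return** $\hat M=\{j:|\hat c_j(\omega)|>e^{-\sigma^2\omega^2/2}+\varepsilon_l\text{ for some }\omega\in\Omega\}$

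**Theorem 6**

*(i) For every noisy distribution and every sample size, $P(\hat M\subseteq M)\ge1-\alpha$.*

*(ii) Let $\alpha=l^{-2}$, and let $\Omega$ consist of the first $m_l$ rationals in a fixed enumeration, where $m_l\le l$ and $m_l\to\infty$. For every signal distribution, every posterior and almost all $(b,\theta)$, almost surely $\hat M=M$ for all large $l$.*

*(iii) Fix a posterior on $k$ features, their offsets outside a null set, and $\sigma,\rho,\alpha$. There are a finite set $\Omega$ of rationals and a constant $C'$ depending only on these data, such that the following holds. For every $n\ge k$, every signal distribution and $\rho$-generic rates, $P(\hat M=M)\ge1-2\alpha$ whenever $l\ge C'\log 2n$.*

**Proof** By (1), with probability at least $1-\alpha$ all $n|\Omega|$ estimates are accurate to within $\varepsilon_l$. On this event, Theorem 5(i) excludes every $j\notin M$, which proves (i). On the same event, $j$ is selected if

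$$|c_j(\omega)|>e^{-\sigma^2\omega^2/2}+2\varepsilon_l\quad\text{for some }\omega\in\Omega.\tag{2}$$

For (ii), the event almost surely holds for all large $l$, and $\varepsilon_l\to0$. By Theorem 5(ii) and the continuity of $c_j$, condition (2) eventually holds for every $j\in M$.

For (iii), let $j\in M$. Then $c_j(\omega;\theta)$ depends on $\theta$ only through $\theta_M$, and $c_j(\omega;\theta^\circ)$ depends on neither $n$ nor the signal. Put $\kappa=(\alpha/k)^2(\rho/36)^k$. The proof of Theorem 5 gives a rational $\omega$ with $\kappa|c_j(\omega;\theta^\circ)|\ge2e^{-\sigma^2\omega^2/2}$. By Lemma 10 with $A=M$, we have $|c_j(\omega;\theta)|\ge2e^{-\sigma^2\omega^2/2}$, except with probability $\alpha/k$. Let $\Omega$ consist of these frequencies, one for each $j\in M$, and apply (2). ■

Part (i) needs no genericity, and it remains valid if the filter is given only a lower bound on $\sigma$.

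### 3.2 Polynomial Sample Size

The constant $C'$ depends on how quickly the spectrum of the posterior decays. For threshold posteriors the decay is only of order $1/\omega$, and we obtain an explicit bound.

**Theorem 7** *Take a threshold posterior with $|M|\le k$, any signal distribution on $[0,1]^n$, and $\rho$-generic rates. Suppose that for each $j\in M$, flipping $B_j$ changes $F$ by at least $\gamma\in(0,1]$ at some point. Then Algorithm 1 with a single frequency returns $M$ with probability at least $1-2\alpha$, provided*

$$l\ge C^k\gamma^{-2}\alpha^{-4}\log\frac{2}{\gamma\alpha}\,\log\frac{4n}{\alpha}.$$

*If also $|F|\ge\gamma$, then $S^*$ can be found with probability at least $1-\alpha$ from $(2^k/\gamma\alpha)^C\log 2n$ samples, in time $(2^k/\gamma\alpha)^Cn\log 2n$.*

**Proof** Let $j\in M$. Then $\sum_{V\ni j}|\hat F(V)|\ge\gamma/2$, so some $V\subseteq M$ containing $j$ has $|\hat F(V)|\ge\gamma2^{-k}$. With $a$ and $\omega_0$ from Lemma 12, put

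$$\tau=\gamma\,(a/2)^k(\rho/36)^k(\alpha/k)^2.$$

Let $\omega\ge\omega_0$ be the least odd multiple of $\pi$ with $\omega e^{-\sigma^2\omega^2/2}\le\tau/2$. Then $\omega^2=O(\log(2/\tau))$. Lemma 12, followed by Lemma 10 with $A=M$, gives $|c_j(\omega)|\ge\tau/\omega$, except with probability $\alpha/k$. Condition (2) then holds once $\varepsilon_l<\tau/4\omega$, which gives the stated sample size.

For the second claim, the same two lemmas show that the jumps of Lemma 11 satisfy $|J_j|\ge\tau$ for all $j\in M$, except with probability $\alpha$. By Lemma 11 and (1), we can then estimate each $t_j$, $j\in M$, to within $\sigma\gamma\delta^k/4k$ from $(2^k/\gamma\alpha)^C$ samples. The density of $X_j$ is at most $1/\sigma$, so the resulting signs $\hat B_M$ differ from $B_M$ with probability at most $\gamma\delta^k/4$.

For each sign pattern $\xi$, the number $E[Y1_{\{B_M=\xi\}}]$ has the sign of $F(\xi)$ and modulus at least $\gamma\delta^k$. Averaging $Y1_{\{\hat B_M=\xi\}}$ over a fresh sample of size $(2^k/\gamma\alpha)^C$ therefore recovers the table of the Bayes classifier, from which we read off $S^*$. Dividing $\alpha$ by a constant completes the proof. ■

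In particular, the minimal-optimal problem is polynomial in both time and sample size when $k=O(\log n)$ and $\gamma\ge n^{-O(1)}$.

**Example 1** *Let $Z_1,Z_2$ be independent fair bits and $Z_3=Z_1\oplus Z_2$. Take all cut points equal to $1/2$ and $Y=B_1B_2$. When the noise is weak, $X_3$ is strongly correlated with $Y$, while $X_1$ and $X_2$ are hardly correlated with it. Yet $|c_3(\omega)|\le e^{-\sigma^2\omega^2/2}$, whereas Lemma 11 gives*

$$\lim_{\omega\to\infty}\omega|c_1(\omega)|=2\phi_\sigma(\tfrac12)\big(1-2\Phi(-\tfrac1{2\sigma})\big)\,|\theta_{21}-\theta_{20}|.$$

The example also shows why genericity is needed. For independent fair bits and symmetric rates, $B$ is uniform and $X$ can be simulated from $B$. The problem then contains the noisy XOR problem.

### 3.3 Related Work

For general continuous distributions, conditional independence has no nontrivial test of uniform level (Shah and Peters, 2020) and no consistent test of pointwise asymptotic level (Sutherland, 2026). Model-X methods obtain error control by assuming that the feature distribution is known (Candès et al., 2018). Theorem 6(i) needs only the noise level.

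That noise in a variable makes confounding smooth, and so identifies a jump, is the idea behind regression discontinuity designs (Lee, 2008; Eckles et al., 2025). Porter and Yu (2015) treat unknown cut points. Lemma 11 is a Fourier form of this idea. Theorem 5 requires no jump, and shows that generically no strongly relevant feature is missed. That a generic bias exposes every relevant variable was observed for independent bits by Mossel et al. (2004).

## 4. The Decision Tree Problem

A tree with $s$ leaves can have $s-1$ strongly relevant features, so Theorem 7 may be exponential in $s$. To learn the tree, we must find out which features act together.

**Theorem 8** *Fix $\sigma,\rho>0$. There is an algorithm with the following property. Take any signal distribution on $[0,1]^n$, any posterior that is a sum of $s$ rules, and $\rho$-generic rates. Given $s$ and $\varepsilon,\alpha\in(0,\frac12]$, the algorithm uses*

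$$(s/\varepsilon\alpha)^C\log 2n\ \text{ samples}\qquad\text{and}\qquad(s/\varepsilon\alpha)^C\,n\log 2n\ \text{ time}.$$

*With probability at least $1-\alpha$, it returns a function $\hat\eta$ of strongly relevant features only, such that $E(\hat\eta(X)-\eta(X))^2\le\varepsilon^2$. In particular, $\operatorname{sgn}\hat\eta$ has risk within $\varepsilon$ of the Bayes risk.*

### 4.1 Recursive Frequency Test

We grow feature sets one element at a time, up to a size $d$ of order $\log(s/\varepsilon\alpha)$, and keep those on which the spectrum is large. The difficulty is the choice of frequencies. A feature examined at frequency $\omega$ costs a factor $1/\omega$ in signal. Reducing its indirect dependence to $2^{-d}$ requires $\omega$ of order $\sqrt d$. Doing so for all $d$ features would leave a signal of size $d^{-\Omega(d)}$, which is too small. We therefore fix a total budget, and require a set to pass the test for every division of the budget among its features.

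For integers $m\ge1$, let $\omega(m)=(2m_0+2m+1)\pi$. We choose the integer $m_0=m_0(\sigma)$ so that $\omega(m)\ge\omega_0$ and $e^{-\sigma^2\omega(m)^2/2}\le2^{-m}$ for all $m$. For $U\subseteq[n]$, let $\Omega_K(U)$ be the set of vectors that vanish outside $U$ and have entries $\omega(m_j)$ on $U$, with $\sum_{j\in U}m_j\le K$. It has $\binom K{|U|}$ elements.

> **Algorithm 2: Recursive frequency test**
>
> **Input:** a sample, a size $d$, a budget $K$, a threshold $\tau$
>
> Let $\mathcal L_0=\{\emptyset\}$
>
> **for** $r=1,\dots,d$: let $\mathcal L_r$ consist of the sets $U\cup\{j\}$, with $U\in\mathcal L_{r-1}$ and $j$ greater than every element of $U$, such that $|\hat c(\omega)|\ge2\tau$ for all $\omega\in\Omega_K(U\cup\{j\})$
>
> **return** $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_d$

The next theorem shows that few sets can pass, whatever the dimension and the dependence.

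**Theorem 9** *Take any noisy distribution, and let $r\le d$ and $4^d\tau^{-2}+1\le2^{K-d}$. Then at most $4^d\tau^{-2}$ sets $U$ of size $r$ satisfy $|c(\omega)|\ge\tau$ for all $\omega\in\Omega_K(U)$.*

**Proof** Suppose that $\mathcal H$ is a family of $N=\lfloor4^d\tau^{-2}\rfloor+1$ such sets. Write each as an increasing sequence $U=(u_1,\dots,u_r)$. Among the members of $\mathcal H$ that begin with $u_1,\dots,u_{h-1}$, let $p_h(U)$ be the fraction that continue with $u_h$. Then $\prod_hp_h(U)=1/N$. Put

$$m_h(U)=1+\lfloor\log_2(1/p_h(U))\rfloor,\qquad\chi_U=\exp\Big(i\sum_h\omega(m_h(U))\,X_{u_h}\Big).$$

Since $\sum_hm_h(U)\le r+\log_2N\le K$, we have $|E[Y\chi_U]|\ge\tau$ for every $U\in\mathcal H$.

Fix $U$, and consider any $U'=(u'_1,\dots,u'_r)\in\mathcal H$. If $u'_h\notin U$, the Gaussian variable $G_{u'_h}$ enters $\chi_{U'}$ but not $\chi_U$. Integrating out these variables gives

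$$|E[\chi_U\overline{\chi_{U'}}]|\le\prod_{h:\,u'_h\notin U}2^{-m_h(U')}\le\prod_{h:\,u'_h\notin U}p_h(U').\tag{3}$$

Group the sets $U'$ by the intersection $U\cap U'$ and by the positions that it occupies in $U'$. There are at most $4^r$ groups. Within one group, the right-hand side of (3) sums to at most one. To see this, sum over $u'_r$, then over $u'_{r-1}$, and so on. At a position occupied by the intersection there is at most one choice. At any other position, the fractions $p_h$ sum to at most one.

Thus the Gram matrix of the $\chi_U$ is Hermitian with absolute row sums at most $4^r$, so its operator norm is at most $4^r$. It follows that

$$N\tau^2\le\sum_{U\in\mathcal H}|E[Y\chi_U]|^2\le4^rE[Y^2]\le4^d,$$

which contradicts the choice of $N$. ■

### 4.2 Correctness and Running Time

**Proof of Theorem 8** Let $d=\lceil C\log(s/\varepsilon\alpha)\rceil$. By Lemma 14, there is a $\gamma=e^{-O(d)}$ such that the family $\mathcal V=\{V:|V|\le d,\ |\hat F(V)|\ge\gamma\}$ satisfies

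$$\Big\|\eta-\sum_{V\in\mathcal V}\hat F(V)B^V\Big\|_2\le\varepsilon,\qquad\sum_V|\hat F(V)|\le s.\tag{4}$$

Here the norm is taken under the data distribution. The family $\mathcal V$ does not depend on $\theta$, and $|\mathcal V|\le s/\gamma=e^{O(d)}$. The algorithm has three steps.

*Step 1: finding the sets.* Let $K=\lambda d$, where the integer $\lambda\ge3$ is chosen below. Until then, constants do not depend on $\lambda$. Consider a triple $(V,U,\omega)$, where $V\in\mathcal V$, $U$ is a nonempty initial segment of $V$, and $\omega\in\Omega_K(U)$. With $r=|U|$, we have

$$\prod_{j\in U}\omega_j\le C^d(K/r)^r\le(C\lambda)^d,\qquad\binom Kr\le(e\lambda)^d.$$

So there are $\lambda^{O(d)}$ triples, and for each of them Lemma 12 gives rates $\theta^*$ with $|c(\omega;\theta^*)|\ge\lambda^{-O(d)}$.

Conditioning on $W$ puts $c(\omega;\theta)$ in the form required by Lemma 13. Apply that lemma with $T=O(d\log\lambda)$ and with $\beta$ equal to $\alpha$ divided by the number of triples. With probability at least $1-\alpha$, every triple then satisfies

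$$|c(\omega)|\ge3\tau,\qquad\tau=\lambda^{-C_0d},$$

where $C_0$ does not depend on $\lambda$. Now fix $\lambda$ so large that $8\lambda^{2C_0}\le2^{\lambda-1}$. Then $4^d\tau^{-2}+1\le2^{K-d}$, as Theorem 9 requires.

Algorithm 2 draws its frequency vectors from a fixed set of size at most $(n+1)^d2^K$. By (1), $e^{O(d)}\log 2n$ samples estimate the spectrum at all of them to within $\tau$, except with probability $\alpha$. Every initial segment of every $V\in\mathcal V$ then passes the test, so $\mathcal V\subseteq\mathcal L$. Every set that passes satisfies the condition of Theorem 9, so $|\mathcal L|\le1+d4^d\tau^{-2}=e^{O(d)}$. This step therefore takes time $e^{O(d)}n\log 2n$.

*Step 2: finding the cut points.* Let $j\in V\in\mathcal V$. The jump of Lemma 11 is given by

$$\sigma J_j=\sum_{q:\,j\in L_q}w_q\xi_{qj}\,E\Big[\sigma\phi_\sigma(t_j-W_j)\prod_{j'\in L_q\setminus\{j\}}P(B_{j'}=\xi_{qj'}\mid W_{j'})\Big].$$

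This has the form required by Lemma 13, with $U=\{j\}$. By Lemmas 12 and 13, except with probability $\alpha$, all such $j$ satisfy $|J_j|\ge\tau'$ for a fixed $\tau'=e^{-O(d)}$.

Choose a sufficiently large $\Lambda=e^{O(d)}$. Estimate $c_j(\Lambda)$ and $c_j(\Lambda+1)$ for all $j\in[n]$ to within $\Lambda^{-2}$. By (1), $e^{O(d)}\log 2n$ samples achieve this, except with probability $\alpha$. Discard every feature with $|\hat c_j(\Lambda)|\le2\Lambda^{-2}$, along with the sets in $\mathcal L$ that contain it.

By Theorem 5(i), this removes every $j\notin M$. By Lemma 11, it removes no $j\in\bigcup\mathcal V$. For these $j$, the same lemma gives cut points with $|\hat t_j-t_j|\le\sigma\varepsilon^2/(4ds^2)$. Compute $\hat t_j$ in the same way for the other remaining features, taking $\arg0=0$, and put $\hat B_j=\operatorname{sgn}(X_j-\hat t_j)$. The density of $X_j$ is at most $1/\sigma$, so $\|\hat B^V-B^V\|_2\le\varepsilon/s$ for every $V\in\mathcal V$.

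*Step 3: regression.* Consider the functions $\sum_{U\in\mathcal L}v_U\hat B^U$ with $\sum|v_U|\le s$. By (4) and Step 2, one of them is within $2\varepsilon$ of $\eta$. Except with probability $\alpha$, a fresh sample of size $e^{O(d)}$ estimates all second moments of $Y$ and the $\hat B^U$ to within $\varepsilon^2/(1+s)^2$. It then estimates the squared loss of every function in the class to within $\varepsilon^2$.

Minimizing the empirical loss to accuracy $\varepsilon^2$ is a convex problem that takes time $e^{O(d)}$. Its solution satisfies $\|\hat\eta-\eta\|_2^2\le7\varepsilon^2$. The excess risk of $\operatorname{sgn}\hat\eta$ is at most $E|\hat\eta-\eta|$. Replacing $\varepsilon$ by $\varepsilon/3$ and $\alpha$ by $\alpha/5$ completes the proof. ■

### 4.3 Related Work

For arbitrary distributions, trees with $s$ leaves can be learned in time $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Polynomial time is ruled out by subexponential hardness of learning with errors (Vardi, 2026).

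Kalai et al. (2009) obtained polynomial time for trees and DNF formulas under perturbed product distributions, and asked about distributions beyond products. The level-by-level search, and the use of anti-concentration to pass from a set to its subsets, come from their work. They bound the size of the search by Parseval's identity, which needs independence. Theorem 9 takes its place here.

Chandrasekaran and Klivans (2025) learn functions of $O(\log n)$ bits in polynomial time under perturbed Markov random fields of logarithmic degree. Quasi-polynomial algorithms for constant-depth circuits are known under certain weakly dependent graphical models (Chandrasekaran et al., 2026; Feng et al., 2026). Awasthi et al. (2013) handle more general dependence using membership queries, and Kane et al. (2013) use Gaussian smoothing to learn functions of halfspaces.

Theorem 8 needs no queries and no dependence structure. It does use the real values $X_j$, so it does not subsume results in which the learner sees only the bits $B_j$.

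The restriction to one cut point per feature cannot simply be dropped. Let $Z$ be binary, and take the interval centered at $1/2$ that has probability $1/2$ under $N(0,\sigma^2)$. The indicators that $X_j$ lies in this interval are independent fair bits for all rates. With two cut points, the problem therefore contains the noisy XOR problem again.

## 5. Conclusion

We have shown that noise makes feature selection tractable in a stronger sense than positivity provides. For generic noise parameters, a univariate filter finds the Markov boundary of any posterior, and its precision guarantee holds for all parameters. For threshold posteriors, both minimal-optimal selection with a logarithmic Markov boundary and the learning of polynomial-size trees take polynomial time, under any dependence between features.

The exponents in these bounds grow as $\sigma$ and $\rho$ decrease, and we make no claim that the algorithms are practical as stated. We also leave open whether DNF formulas can be learned in polynomial time in this model, and whether trees can be learned in polynomial time from the signs $B$ alone.

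## Appendix A. Lemmas

For $\theta,\theta^*\in\Delta^n$ and $A\subseteq[n]$, let $\theta[A]$ denote $\theta$ with its coordinates in $A$ replaced by those of $\theta^*$.

**Lemma 10** *Let $H:\Delta^n\to\mathbb C$ be multi-affine, and fix $\theta^*$ and $A$. For $\rho$-generic rates and $\kappa>0$,*

$$P\big(|H(\theta)|<\kappa|H(\theta[A])|\big)\le(6/\sqrt\rho)^{|A|}\sqrt\kappa.$$

**Proof** We first show that every affine $h:\Delta\to\mathbb C$ satisfies

$$E|h(\theta_j)|^{-1/2}\le(6/\sqrt\rho)\,|h(\theta_j^*)|^{-1/2},\tag{5}$$

with the convention $0^{-1/2}=\infty$. We may assume $h(\theta_j^*)=1$. Then $\operatorname{Re}h(p)=1+\langle v,p-\theta^*_j\rangle$ for some $v\in\mathbb R^2$. If $\|v\|_\infty\le1/4$, then $|h|\ge1/2$ on $\Delta$, and (5) holds. Otherwise, conditionally on one coordinate of $\theta_j$, the variable $\operatorname{Re}h(\theta_j)$ is uniform on an interval of length $x\ge\rho/4$. The conditional mean of $|\operatorname{Re}h|^{-1/2}$ is then at most $2\sqrt{2/x}\le6/\sqrt\rho$.

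Now condition on the rates outside $A$ and apply (5) to each $j\in A$ in turn. The conditional mean of $|H(\theta)|^{-1/2}$ is at most $(6/\sqrt\rho)^{|A|}|H(\theta[A])|^{-1/2}$. Markov's inequality gives the result. ■

The next two lemmas use the following identity, obtained by integrating by parts twice on each side of $t$. Uniformly in $w,t\in\mathbb R$ and $\omega\ge1$,

$$\int\operatorname{sgn}(x-t)\,e^{i\omega x}\phi_\sigma(x-w)\,dx=\frac{2i\,\phi_\sigma(t-w)\,e^{i\omega t}}\omega+O(\omega^{-2}).\tag{6}$$

**Lemma 11** *For a threshold posterior, write $F=F_0+F_1B_j$, where $F_0$ and $F_1$ do not depend on $B_j$. Define the jump $J_j=2E[F_1\phi_\sigma(t_j-W_j)]$. Then, for $\omega\ge1$,*

$$c_j(\omega)=iJ_je^{i\omega t_j}/\omega+O(\omega^{-2}).$$

*Suppose $J_j\ne0$ and $\hat c_j$ is within $\Lambda^{-2}$ of $c_j$ at $\Lambda\ge1$ and at $\Lambda+1$. Then $\hat t_j=\arg\big(\hat c_j(\Lambda+1)\overline{\hat c_j(\Lambda)}\big)\in(-\pi,\pi]$ satisfies $|\hat t_j-t_j|=O(1/(|J_j|\Lambda))$.*

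**Proof** Condition on $W$ and $G_{-j}$. The term $F_0$ contributes at most $e^{-\sigma^2\omega^2/2}$ in modulus, and (6) applies to the term $F_1B_j$. This proves the expansion. At both frequencies we then have $\omega\hat c_j(\omega)=iJ_je^{i\omega t_j}+O(1/\Lambda)$. The second claim follows, since $t_j\in[0,1]$ is bounded away from $\pm\pi$. ■

**Lemma 12** *Let $a=\phi_\sigma(1)<1$. There is an $\omega_0(\sigma)\ge1$ with the following property for every threshold posterior. Let $U\subseteq V$, and let $\omega$ vanish outside $U$, with entries on $U$ that are odd multiples of $\pi$ and at least $\omega_0$. Then some $\theta^*\in\Delta^n$ satisfies*

$$|c(\omega;\theta^*)|\ge a^{|V|}|\hat F(V)|\Big/\prod_{j\in U}\omega_j.$$

*Moreover, for each $j\in V$ there are rates under which $|J_j|\ge a^{|V|}|\hat F(V)|$.*

**Proof** Since $t_j\in[0,1]$, we have $E[B_j\mid W_j=0]\le0\le E[B_j\mid W_j=1]$. For $j\notin V$, we can therefore choose rates with $\theta_{j0}+\theta_{j1}=1$ and $EB_j=0$. For $z\in\{0,1\}^V$, complete these to rates $\theta^z$ that force $W_V=z$. Under $\theta^z$ the features are independent, so

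$$c(\omega;\theta^z)=\sum_{V'\subseteq V}\hat F(V')\prod_{j\in V'}\nu_j(z_j)\prod_{j\in V\setminus V'}\mu_j(z_j),$$

where $\mu_j(w)=E[e^{i\omega_jX_j}\mid W_j=w]$ and $\nu_j(w)=E[B_je^{i\omega_jX_j}\mid W_j=w]$.

For $j\in U$ we have $\mu_j(1)=-\mu_j(0)$, and for $j\in V\setminus U$ we have $\mu_j(1)=\mu_j(0)$. Sum over $z$ with the signs $\prod_{j\in V\setminus U}(-1)^{z_j}$. All terms with $V'\ne V$ cancel, leaving

$$\hat F(V)\prod_{j\in U}(\nu_j(0)+\nu_j(1))\prod_{j\in V\setminus U}(\nu_j(0)-\nu_j(1)).$$

For $j\in V\setminus U$, the factor has modulus $2P(t_j-1<\sigma G_j<t_j)\ge2a$. For $j\in U$, it has modulus at least $4a/\omega_j-O(\omega_j^{-2})\ge2a/\omega_j$, by (6) and the choice of $\omega_0$. One of the $2^{|V|}$ points $\theta^z$ therefore satisfies the first claim.

These finitely many points do not depend on $\omega$. The second claim follows from Lemma 11 by taking $U=\{j\}$ and letting $\omega_j\to\infty$. ■

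Lemma 10 loses a constant factor for each feature involved. For a sum of rules, the loss can be made polynomial in the number of rules.

**Lemma 13** *Let*

$$H(\theta)=\sum_{q=1}^sw_q\,E_\theta\prod_{j\in L_q\cup U}h_{qj}(W_j),$$

*where $|w_q|\le1$ and the $h_{qj}$ are complex functions with $|h_{qj}|\le1$, and with $|h_{qj}|\le1-\delta$ for $j\notin U$. Suppose that $|H(\theta^*)|\ge e^{-T}$ for some $\theta^*\in\Delta^n$, where $T\ge1+|U|+\log s$. Then, for $\rho$-generic rates and $\beta\in(0,1)$,*

$$P\big(|H(\theta)|<\beta^2e^{-CT}\big)\le\beta.$$

**Proof** Fix any $\theta\in\Delta^n$, and consider the polynomial

$$g(\zeta)=H(\theta+\zeta(\theta^*-\theta))=\sum_mg_m\zeta^m.$$

Given $Z$, each expectation in $H$ factors into terms $(1-\zeta)E_\theta[h_{qj}\mid Z]+\zeta E_{\theta^*}[h_{qj}\mid Z]$. Suppose $\zeta\in\mathbb C$ is within $\delta/2$ of $[0,1]$. Such a term then has modulus at most $1$ if $j\notin U$, and at most $2$ if $j\in U$. So $|g|\le s2^{|U|}\le e^T$ on this region.

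Let $Q=\max_{|\zeta|\le\delta/4}|g(\zeta)|$. The two-constants theorem (Ransford, 1995) gives $|g(1)|\le Q^\nu e^{T(1-\nu)}$. Here $\nu>0$ is the harmonic measure of the circle $|\zeta|=\delta/4$, seen from $1$ in the region with that disc removed, and it depends only on $\delta$. Hence $Q\ge e^{-C_1T}$ with $C_1=2/\nu$.

By Cauchy's estimate, $|g_m|\le e^T(\delta/2)^{-m}$. So for some $m_1=O(T)$, the terms with $m>m_1$ contribute at most $e^{-C_1T}/2$ on the disc. Since $\sum_m(\delta/4)^m\le2$, we obtain

$$|g_m|\ge e^{-C_1T}/4\quad\text{for some }m\le m_1.\tag{7}$$

Because $H$ is multi-affine,

$$g_m=\sum_{|A|=m}D_A,\qquad D_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}H(\theta[A']).$$

Let $N_q=|L_q\cup U|$. Rule $q$ contributes to $D_A$ only if $A\subseteq L_q\cup U$, and then by at most $2^m(1-\delta)^{N_q-|U|}$ in modulus. Using $\binom Nm\le\delta^{-m}(1+\delta)^N$ and $\delta<1/2$, the moduli of its contributions to all $D_A$ with $|A|=m$ sum to at most

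$$(2/\delta)^{m_1}\,2^{|U|}\,(1-\delta^2)^{N_q}.$$

Thus there is an $N_0=O(T)$ such that the rules with $N_q>N_0$ contribute at most $e^{-C_1T}/8$ in total.

Let $\mathcal A$ consist of all subsets of the sets $L_q\cup U$ with $N_q\le N_0$. This family does not depend on $\theta$, and $|\mathcal A|\le s2^{N_0}$. Sets outside $\mathcal A$ receive contributions only from rules with $N_q>N_0$. By (7), some $A\in\mathcal A$ has $|D_A|\ge e^{-C_1T}/(8|\mathcal A|)$. As $\mathcal A$ is closed under taking subsets, we conclude that for every $\theta$,

$$\max_{A\in\mathcal A}|H(\theta[A])|\ge e^{-O(T)}.$$

Finally, apply Lemma 10 to each $A\in\mathcal A$ with $\sqrt\kappa=\beta|\mathcal A|^{-1}(\sqrt\rho/6)^{N_0}$, and take a union bound. ■

**Lemma 14** *Let $F$ be a sum of $s$ rules, $\varepsilon\le1/2$ and $d\ge C\log(s/\varepsilon)$. There is a $\gamma=e^{-O(d)}$ such that (4) holds for all rates and all signal distributions on $[0,1]^n$.*

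**Proof** The indicator of rule $q$ is $\prod_{j\in L_q}(1+\xi_{qj}B_j)/2$. Its coefficients have absolute sum one, so $\sum_V|\hat F(V)|\le s$.

The part of this indicator of degree $r$ is the coefficient of $\zeta^r$ in $\prod_{j\in L_q}(1+\zeta\xi_{qj}B_j)/2$. For $|\zeta|=1$,

$$E\big[\,|(1+\zeta\xi_{qj}B_j)/2|^2\mid Z\big]\le\tfrac12\big(1+|E[B_j\mid Z]|\big)\le1-\delta.$$

By conditional independence and Cauchy's formula, the part of degree $r$ has norm at most $(1-\delta)^{|L_q|/2}$. It vanishes unless $|L_q|\ge r$. So the part of $F$ of degree above $d$ has norm at most $s\sum_{r>d}(1-\delta)^{r/2}\le\varepsilon/3$.

For a rule of length $N$, the coefficients of degree at most $d$ have absolute sum

$$2^{-N}\sum_{r\le d}\binom Nr\le2^d(3/4)^N.$$

Choose $N_0=O(d)$ with $s2^d(3/4)^{N_0}\le\varepsilon/3$. The sets $V$ with $|V|\le d$ that lie in no rule of length at most $N_0$ then have $\sum|\hat F(V)|\le\varepsilon/3$. There are at most $s2^{N_0}$ other sets. With $\gamma=\varepsilon/(3s2^{N_0})$, those with $|\hat F(V)|<\gamma$ contribute at most $\varepsilon/3$. Adding the three errors gives (4). ■
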